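# Online Submodular Partition with Large Discriminants in Every Order: The Limits of Random Arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online submodular partition problem is studied on instances where, in every arrival order, each greedy choice beats the runner-up by a factor (the **discriminant**) of at least $d$. With no assumption on the curvature, the guarantee of Rajaraman and Vaze for these instances is $1-1/D$ with $D=d+1$. Under uniformly random arrival, the worst-case ratio of the greedy algorithm is shown to have $D=d+\sqrt{2d}+O(1)$. Randomized algorithms that query each user only within its current bundle and the arriving resource can improve at most the $O(1)$ term. Unrestricted online algorithms cannot exceed $d+2\sqrt d+O(1)$, or $d+\sqrt{2d}+O(d^{1/4})$ if the objective may be any monotone submodular function of the user-resource pairs. The hard instances need only curvature $1-1/d^2$. This threshold is sharp: at any smaller curvature, the greedy algorithm solves these partition instances exactly, in every order.

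## 1 Introduction

In the online submodular partition (or welfare) problem, resources arrive one at a time. Each must be given irrevocably to one of several users with monotone submodular valuations. The greedy algorithm, which picks the user with the largest increment, is $1/2$-competitive [5], and $1/(1+c)$-competitive when the curvature is $c$ [4]. In adversarial order, no polynomial-time algorithm beats $1/2$ unless NP = RP [6].

Random arrival helps. Korula, Mirrokni and Zadimoghaddam [7] proved a ratio of $0.5052$ for the greedy algorithm. Buchbinder, Feldman, Filmus and Garg [2] obtained $0.5096$, even for a general monotone submodular objective over a partition matroid, where they also proved an upper bound of $19/33$. Bei, Tang and Wu [1] recently obtained $(5-2\sqrt3)/3$ for second-order supermodular valuations.

Rajaraman and Vaze [8] found a different reason for the greedy algorithm to do well. They call the ratio of the best to the second-best increment in an iteration its *discriminant*. If all discriminants of a run are at least $d$, they show that the run collects at least a fraction
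$$\min\left\{1,\frac{1}{c+1/d}\right\} \tag{1}$$
of the optimum. Discriminants depend on the arrival order, while the competitive ratio in [8] is a minimum over orders. We therefore study instances whose discriminants are at least $d$ in *every* order, and call them *$d$-separated*. This asks more than large discriminants in one run. Our guarantees use the extra assumption, and our hard instances satisfy it.

The first question is how much random arrival adds to (1). Write a competitive ratio as $1-1/D$, so that (1) gives $D=d+1$ for $c=1$. For $d\ge2$, we show that the worst-case random-order ratio of the greedy algorithm on $d$-separated instances satisfies
$$d+\sqrt{2d+16}-4\ \le\ D\ \le\ d+\sqrt{2d+1}+1. \tag{2}$$
The two sides differ by less than $5$. Thus random arrival leaves the leading loss $1/d$ unchanged, and is worth an increase of about $\sqrt{2d}$ in the discriminant.

The second question is whether another online algorithm can do better in random order. We allow randomization and unlimited computation. If each user is queried only within its current bundle and the arriving resource, then $D\le d+\sqrt{2d}+O(1)$. With arbitrary queries on the arrived resources, $D\le d+2\sqrt d+O(1)$. In the partition matroid model of [2], arbitrary queries still give only $D\le d+\sqrt{2d}+O(d^{1/4})$. In the first and third cases the greedy algorithm is therefore optimal up to and including the $\sqrt{2d}$ term. In the second, the coefficient of $\sqrt d$ lies between $\sqrt2$ and $2$, and we leave its value open.

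The last question concerns the curvature. Bound (1) certifies optimality when $d(1-c)\ge1$. For $d$-separated partition instances, we show that
$$d^2(1-c)>1 \tag{3}$$
suffices. Once (3) fails, (1) is tight in adversarial order and all the limits above apply. For $d>1$, the worst-case ratio of the greedy algorithm thus jumps at $c=1-1/d^2$.

The symmetry between early and late parts of a random order is the central idea of [7, 2], and an auxiliary greedy run on a block of resources is also used in [1]. We use both devices. Our additional step is to apply the discriminant to the auxiliary run as well as to the optimum. The example for adversarial order adapts the geometric chain of [8].

## 2 Online Submodular Maximization over a Partition Matroid

Let $\mathcal R$ be a set of $n$ resources and $\mathcal U$ a finite set of at least two users. Let $Z$ be a monotone submodular function on subsets of $\mathcal U\times\mathcal R$, with $Z(\emptyset)=0$.

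**Definition 1** (Increment and curvature). Write $\rho_e(S)=Z(S\cup\{e\})-Z(S)$. The curvature of $Z$ is the least $c\in[0,1]$ such that $\rho_e(S)\ge(1-c)\rho_e(\emptyset)$ whenever $e\notin S$.

**Problem 1.** When resource $j$ arrives, one pair $(u,j)$ must be selected irrevocably. The algorithm may evaluate $Z$ on any set of pairs whose resources have arrived. The goal is to maximize the value of the selected set.

We fix an optimal solution $\Omega=\{\omega_j:j\in\mathcal R\}$, where $\omega_j$ is a pair for resource $j$. The *random-order ratio* of an algorithm on a class of instances is the infimum, over the class, of its expected value divided by $Z(\Omega)$, when the arrival order is uniformly random. Algorithms may know $n$ and the class.

> **Algorithm 1** (GREEDY-ON [8]). Start with $S=\emptyset$. When $j$ arrives, add to $S$ a pair $g_j=(u,j)$ maximizing $\rho_{(u,j)}(S)$, breaking ties by a fixed priority order on the users. Return the final set $G$.

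**Definition 2** (Separation and deficit). In a run of GREEDY-ON, let $\rho_j$ be the increment of $g_j$ when $j$ arrives. Let $\rho'_j$ be the largest increment of any other pair for $j$ at that moment. The **discriminant** of this iteration is $\rho_j/\rho'_j$, taken to be $\infty$ if $\rho'_j=0$. An instance is **$d$-separated** if all discriminants are at least $d$ in all orders. The **deficit** of an instance is
$$\eta_d=\mathbb E\sum_j\max\{0,\ \rho'_j-\rho_j/d\},$$
where the expectation is over a uniformly random order.

A $d$-separated instance has $\eta_d=0$. Our first main result applies to all instances.

**Theorem 3.** For every $d\ge2$ and every instance of Problem 1, GREEDY-ON in random order satisfies
$$\mathbb E\,Z(G)\ \ge\ \left(1-\frac1{d+\sqrt{2d+16}-4}\right)Z(\Omega)-\frac65\,\eta_d .$$

*Discussion:* On $d$-separated instances this improves on $d/(d+1)$ when $d>9/2$. We claim no improvement for smaller $d$. The theorem can be used without checking all $n!$ orders, because the sum defining $\eta_d$ lies in $[0,Z(G)]$ and its mean can be estimated by sampling. For example, if a random run has all discriminants at least $d$ with probability $1-p$, then $\eta_d\le pZ(\Omega)$.

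Complete proofs are in the Appendix.

**Proof Sketch:** Let $r(t)$ be the rate at which the arriving optimal pairs offer increments at time $t\in[0,1]$. If the guarantee $d/(d+1)$ is nearly tight, then $\int_0^1 r$ is small, and the algorithm must collect its value early. Now restart the algorithm from the empty set on the late resources. By separation, this second solution adds little to $G$. So the early optimal pairs that are valuable on top of $G$ are also valuable on top of the second solution. But the second run has never seen these resources, and by symmetry $r$ must remain large at late times. Balancing the two requirements gives $\sqrt{2d}$. $\square$

No online algorithm for Problem 1 improves this term.

**Theorem 4.** Let $d\ge2$. Suppose a randomized online algorithm has random-order ratio at least $1-1/D$ on the $d$-separated instances of Problem 1 with curvature at most $1-1/d^2$. Then
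$$D\le d+\sqrt{2d}+O(d^{1/4}).$$

## 3 Online Submodular Partition Problem

**Problem 2.** This is Problem 1 with $Z(S)=\sum_u Z_u(S_u)$. Here $S_u=\{j:(u,j)\in S\}$ is the bundle of user $u$, and each $Z_u$ is monotone and submodular with $Z_u(\emptyset)=0$.

We write $\rho^u_j(B)=Z_u(B\cup\{j\})-Z_u(B)$. The following guarantee is known.

**Theorem 5** ([8, Section 4]). Consider an instance of Problem 2 with curvature at most $c$, and any arrival order in which all discriminants are at least $d$. Then $Z(G)\ge\min\{1,1/(c+1/d)\}\,Z(\Omega)$.

Theorem 3 applies to Problem 2, and is essentially tight already for two users.

**Lemma 6.** Let $d>1$ and $1-1/d^2\le c\le1$. On the $d$-separated two-user instances of Problem 2 with curvature at most $c$, the random-order ratio of GREEDY-ON is at most
$$1-\frac{1-d(1-c)}{d+1+\sqrt{2d+1}}.$$

Taking $c=1$ completes (2). The numerator is always at least $1-1/d$, so for $d\ge2$ the formula $D=d+\sqrt{2d}+O(1)$ holds uniformly over this range of curvatures.

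**Remark 7.** The example explains the square root. One user has a budget of $d$, which a single large resource can fill. Many small resources are worth $\lambda d$ in total to this user, subject to the budget, and $\lambda$ in total to a second user. GREEDY-ON spends small resources on the first user until the budget is full or the large resource appears. It loses about $1-1/(2\lambda)$ out of an optimum of $d+\lambda$. Hence $D\approx d+\lambda+d/(2\lambda)$, which is smallest at $\lambda=\sqrt{d/2}$.

**Definition 8** (Local algorithm). An algorithm for Problem 2 is **local** if, when $j$ arrives and the current bundles are $(S_u)$, it evaluates each $Z_u$ only on subsets of $S_u\cup\{j\}$.

GREEDY-ON is local, as is every rule that decides from the history of the users' marginal bids.

**Theorem 9.** Let $d>1$. Suppose a randomized online algorithm has ratio at least $1-1/D$ on the $d$-separated two-user instances of Problem 2 with curvature at most $1-1/d^2$.

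- (a) If the order is random and the algorithm is local, then $D\le\frac{d}{d-1}\left(d+4+\sqrt{2d+7}\right)$.
- (b) If the order is random, then $D\le\frac d{d-1}\left(d+3+2\sqrt{d+2}\right)$.
- (c) If the ratio holds in expectation for every fixed order, then $D\le\frac d{d-1}(d+3)$.

*Discussion:* For large $d$, these bounds are $d+\sqrt{2d}+O(1)$, $d+2\sqrt d+O(1)$ and $d+O(1)$. By Theorems 3 and 5, GREEDY-ON matches (a) and (c) up to the additive constant. Part (c) also shows that random coins cannot substitute for random arrival. No complexity assumption is used.

## 4 A Curvature Threshold for the Partition Problem

The curvature $1-1/d^2$ in Lemma 6 and Theorem 9 cannot be lowered.

**Theorem 10.** Let $d>1$, and consider a $d$-separated instance of Problem 2 with curvature $c$. If $d^2(1-c)>1$, then GREEDY-ON is optimal in every arrival order. More generally, the conclusion holds if
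$$\rho_j^u(B\cup\{k\})>\rho_j^u(B)/d^2 \tag{4}$$
for all users $u$, bundles $B$ and distinct $j,k\notin B$ with $\rho_j^u(B)>0$.

**Lemma 11.** Let $d>1$ and $1-1/d^2\le c\le1$. The infimum of $Z(G)/Z(\Omega)$, over all $d$-separated instances of Problem 2 with curvature at most $c$ and all orders, is $1/(c+1/d)$.

*Discussion:* Take $d=10$. Theorem 5 certifies optimality for $c\le0.9$. On separated instances, optimality in fact persists for all $c<0.99$. At $c=0.99$, the ratio in adversarial order drops to $1/1.09$. Condition (4) limits only the effect of one resource on another, so it can hold even when the curvature is arbitrarily close to $1$.

## 5 Appendix

### 5.1 Intermediate Lemmas

Fix an instance of Problem 1 and $d\ge2$, and write $\eta=\eta_d$. We repeatedly use the inequality
$$Z(S\cup S')\le Z(S)+\sum_{e\in S'}\rho_e(S).$$

Generate the order by independent uniform arrival times $\tau_j\in[0,1]$. Let $G_t$ be the greedy set at time $t$, and let $G_t^{-j}$ be the corresponding set in the run with $j$ deleted. Note that $G_t^{-j}$ is independent of $\tau_j$. Let $o_j$ be the increment of $\omega_j$ when $j$ arrives in the full run. Define
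$$L=Z(\Omega)-\mathbb E Z(G),\qquad X=\mathbb E\sum_{j:\,g_j\ne\omega_j}o_j,$$
$$h(t)=\mathbb E\sum_{j:\,\tau_j>t}\rho_j,\qquad r(t)=\sum_j\mathbb E\,\rho_{\omega_j}(G_t^{-j}),\qquad q(t)=r(t)+X-L .$$
The sets $G_t^{-j}$ grow with $t$, so $r$ and $q$ are non-increasing.

Put $\varepsilon_j=\max\{0,\rho_j'-\rho_j/d\}$. Every pair $e$ for resource $j$ satisfies
$$\rho_e(G)\le\rho'_j\le\rho_j/d+\varepsilon_j. \tag{5}$$
Indeed, the left side is zero if $e=g_j$. Otherwise it is at most the increment of $e$ when $j$ arrived.

**Lemma 12.** For all $t\in[0,1]$, we have $q(t)\ge r(t)\ge0$ and $q(t)\ge h(t)$. Moreover,
$$\int_0^1q\ \le\ Z(\Omega)-dL+d\eta.$$

*Proof.* If $\tau_j\le t$, then $\rho_{\omega_j}(G_t)$ is zero when $g_j=\omega_j$ and at most $o_j$ otherwise. If $\tau_j>t$, then $G_t=G_t^{-j}$. Taking expectations in $Z(\Omega)\le Z(G_t)+\sum_j\rho_{\omega_j}(G_t)$ therefore gives
$$L+h(t)\le X+(1-t)r(t).$$
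At $t=1$ this says $L\le X$, so $q\ge r$. For general $t$ it gives $h(t)\le q(t)$.

Conditioning on each $\tau_j$ shows that $\mathbb E\sum_jo_j=\int_0^1r$. If $g_j=\omega_j$, then $\rho_j=o_j$. Otherwise $o_j\le\rho'_j$, and so $\rho_j\ge d\,o_j-d\varepsilon_j$. Summing over $j$ and taking expectations,
$$Z(\Omega)-L\ \ge\ \int_0^1r+(d-1)X-d\eta\ =\ \int_0^1q+(d-2)X+L-d\eta .$$
The last claim follows because $d\ge2$ and $X\ge L$. $\square$

**Lemma 13.** For $0<s\le t<1$,
$$d(L-2\eta)\ \le\ q(s)+q(t)+d\,s\,q(1-t).$$

*Proof.* Let $A$ be the output of GREEDY-ON when it starts from the empty set and sees only the resources arriving in $(t,1]$. By monotonicity and submodularity,
$$
\begin{aligned}
Z(\Omega)&\le Z(G\cup A)+\sum_j\rho_{\omega_j}(G\cup A)\\
&\le Z(G)+\sum_{e\in A}\rho_e(G)+\sum_{j:\,\tau_j>s}\rho_{\omega_j}(G)+\sum_{j:\,\tau_j\le s}\rho_{\omega_j}(A).
\end{aligned}
$$
The set $A$ contains one pair for each resource arriving after $t$. By (5), the first two sums on the last line have expectations at most $h(t)/d+\eta$ and $h(s)/d+\eta$.

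For the third sum, condition on $\tau_j\le s$. Then $A$ is the greedy output on the resources other than $j$ that arrive in an interval of length $1-t$. It therefore has the same distribution as $G_{1-t}^{-j}$, and the third sum has expectation $s\,r(1-t)$. We obtain
$$L\le\frac{h(s)+h(t)}d+2\eta+s\,r(1-t).$$
Lemma 12 lets us replace both $h$ and $r$ by $q$. $\square$

### 5.2 Proof of Theorem 3

Let $t\in(0,1/2)$ solve $d\,t^2/8=1-2t$, and set
$$\kappa=\frac{d\,t}2=\sqrt{2d+16}-4 .$$
Integrate Lemma 13 over $s\in(0,t/2]$. Since $q$ is non-increasing,
$$
\begin{aligned}
\kappa(L-2\eta)&\le\int_0^{t/2}q+\frac t2\,q(t)+(1-2t)\,q(1-t)\\
&\le\int_0^{t/2}q+\int_{t/2}^{t}q+\int_t^{1-t}q .
\end{aligned}
$$
By Lemma 12, the right side is at most $Z(\Omega)-dL+d\eta$. Hence
$$L\le\frac{Z(\Omega)}{d+\kappa}+\frac{d+2\kappa}{d+\kappa}\,\eta .$$
Since $\kappa<d/4$, the coefficient of $\eta$ is less than $6/5$. $\square$

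### 5.3 Proof of Lemma 6 – Tight example for Theorem 3

We describe a family that also serves for Theorems 4 and 9. Fix $d>1$, $\gamma\in[0,1/d^2]$ and positive integers $M,N,m$. The users are $0,1,\dots,M$. There are $m$ small resources and one large resource. Pairs have the following weights, and $w(S)$ denotes the total weight of $S$.

| | small resource | large resource |
|---|---|---|
| user $0$ | $d$ | $dN$ |
| users $1,\dots,M$ | $1$ | $0$ |

Instance $I_0$ has the linear objective $Z=w$. For $v\in\{1,\dots,M\}$, let $S^{(v)}$ be the set of pairs in $S$ with user $v$. Instance $I_v$ has the objective
$$Z(S)=w(S^{(v)})+\varphi\big(w(S\setminus S^{(v)})\big),\qquad\varphi(x)=\gamma x+(1-\gamma)\min\{x,dN\}.$$
For $M=1$, both $I_0$ and $I_1$ are two-user instances of Problem 2.

**Lemma 14.** All these instances are monotone, submodular and $d$-separated, and have curvature at most $1-\gamma$. Furthermore:

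1. In $I_0$, the optimum is $d(N+m)$. An allocation that withholds $k$ small resources from user $0$ loses at least $(d-1)k$.
2. In $I_v$ with $v\ge1$, the optimum is $dN+m$. An allocation that withholds $k$ small resources from user $v$ loses at least $(1-\gamma d)k$.

*Proof.* The claims about $I_0$ are immediate. In $I_v$, the function $\varphi$ is concave with slopes in $[\gamma,1]$. This gives monotonicity, submodularity and the curvature bound.

For separation, we show by induction along any greedy run that $x=w(S\setminus S^{(v)})$ is an integer multiple of $d$. There are three kinds of iteration.

- The large resource arrives. Its increment is zero for all users other than $0$, so the discriminant is infinite. The value of $x$ increases by $dN$ or $0$.
- A small resource arrives and $x\le dN-d$. Its increment is $d$ for user $0$ and $1$ for all others. It goes to user $0$, and $x$ increases by $d$.
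- A small resource arrives and $x\ge dN$. Its increment is $1$ for user $v$ and at most $\gamma d\le1/d$ for all others. It goes to user $v$, and $x$ is unchanged.

In each case the discriminant is at least $d$.

An allocation as in item 2 has value at most
$$m-k+\varphi(dN+dk)=dN+m-(1-\gamma d)k.$$
Giving the large resource to user $0$ and all small ones to user $v$ attains $dN+m$. $\square$

Let $P$ be the number of small resources that precede the large one. In random order, $P$ is uniform on $\{0,\dots,m\}$. For integers $1\le i\le m$ and $0\le T\le m$, put
$$\pi_i=\Pr[P\ge i]=1-\frac i{m+1},\qquad F(T)=\mathbb E\min\{P,T\}=\sum_{i=1}^T\pi_i=T-\frac{T(T+1)}{2(m+1)}.$$
If $m=\lceil\lambda T\rceil$ with $\lambda\ge1$ fixed, then $F(T)/T\to1-1/(2\lambda)$ as $T\to\infty$. For $a,b>0$, direct substitution gives
$$\frac{a+b\lambda}{1-1/(2\lambda)}=\Phi(a,b):=a+b+\sqrt{b^2+2ab}\qquad\text{at }\ \lambda=\frac{1+\sqrt{1+2a/b}}2>1. \tag{6}$$

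*Proof of Lemma 6.* Take $M=1$, $\gamma=1-c$ and $m=\lceil\lambda N\rceil$. On $I_1$, GREEDY-ON gives exactly $\min\{P,N\}$ small resources to user $0$. By Lemma 14, its expected relative loss is at least
$$\frac{(1-\gamma d)F(N)}{dN+m}.$$
Choose $\lambda$ by (6) with $(a,b)=(d,1)$ and let $N\to\infty$. The expression tends to $(1-\gamma d)/\Phi(d,1)$, and $\Phi(d,1)=d+1+\sqrt{2d+1}$. $\square$

### 5.4 Proofs of Theorems 4 and 9

Use the same family with $\gamma=1/d^2$, and put $\theta=1-1/d$. Consider an algorithm with ratio at least $1-1/D$, where we may assume $D>0$. Let $k_v$ be the expected number of small resources that it withholds from user $v$ when run on $I_v$. Lemma 14 gives
$$\theta D\,k_0\le N+m,\qquad\theta D\,k_v\le dN+m\quad(1\le v\le M). \tag{7}$$

#### 5.4.1 Unrestricted algorithms

Let $T=\lfloor dN/(d+M-1)\rfloor$ and $m=\lceil\lambda T\rceil$. Any set $S$ that can be queried in the first $\min\{P,T\}$ iterations satisfies, for every $v\ge1$,
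$$w(S\setminus S^{(v)})\le T(d+M-1)\le dN.$$
Its value is therefore $w(S)$ in all $M+1$ instances. With the same order and the same coins, the algorithm makes the same decisions in these iterations on every instance.

Let $z$ be the expected number of these iterations in which user $0$ is not chosen. Then $k_0\ge z$. Some user $v\ge1$ is chosen in at most $z/M$ of them in expectation, and for this user $k_v\ge F(T)-z/M$. Thus $F(T)\le k_v+k_0/M$, and (7) yields
$$\theta D\,F(T)\le dN+m+\frac{N+m}M. \tag{8}$$

Divide by $T$ and let $N\to\infty$. Since $N/T\to(d+M-1)/d\le M$,
$$\theta D\left(1-\frac1{2\lambda}\right)\le d+M+\left(1+\frac1M\right)\lambda .$$
Choosing $\lambda$ by (6), we conclude that
$$D\le\frac d{d-1}\,\Phi\!\left(d+M,\ 1+\frac1M\right).$$

For $M=1$, we have $\Phi(d+1,2)=d+3+2\sqrt{d+2}$, which proves Theorem 9(b). For $M=\lceil d^{1/4}\rceil$, the square root in $\Phi$ equals $\sqrt{2d}\,(1+O(d^{-1/4}))$, which proves Theorem 4.

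For Theorem 9(c), take $M=N=m=T=1$ and let the large resource arrive last. The derivation of (8) applies with $F(T)$ replaced by $1$, and gives $\theta D\le d+3$. $\square$

#### 5.4.2 Local algorithms

Take $M=1$ and $m=\lceil\lambda N\rceil$, where $\lambda=(1+\sqrt{2d+7})/2\ge2$. Put $\alpha=2N/m\le1$. A local algorithm receives the same answers on $I_0$ and $I_1$ as long as the large resource has not arrived and user $0$ holds fewer than $N$ resources.

Fix the coins and the relative order of the small resources. Conditional on these, $P$ is still uniform. Consider the decisions made on the small resources of $I_0$ when the large resource comes last. Let $\ell\le m$ be the iteration in which user $0$ receives its $N$-th small resource, or let $\ell=m$ if there is no such iteration. Let $J\subseteq\{1,\dots,\ell\}$ be the set of iterations up to $\ell$ in which user $0$ is chosen.

For every value of $P$, the first $\min\{P,\ell\}$ decisions on both instances agree with this sequence. Define
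$$y=\sum_{i\in J}\pi_i,\qquad z=F(\ell)-y .$$
Averaging over the coins and the relative order gives $k_1\ge\mathbb Ey$ and $k_0\ge\mathbb Ez$. We claim that
$$y+\alpha z=\alpha F(\ell)+(1-\alpha)y\ \ge\ F(N). \tag{9}$$

If $|J|<N$, then $\ell=m$ and $\alpha F(m)=\alpha m/2=N\ge F(N)$.

If $|J|=N$, put $p=\ell-N$. The $\pi_i$ decrease, so
$$y\ge F(\ell)-F(p)=F(N)-\frac{pN}{m+1}.$$
Using $F(p)\ge p/2$, we get
$$\alpha F(\ell)+(1-\alpha)y\ \ge\ \alpha F(p)+F(\ell)-F(p)\ \ge\ \frac{pN}m+F(N)-\frac{pN}{m+1}\ \ge\ F(N).$$
This proves (9).

Combining (7) and (9),
$$\theta D\,F(N)\le dN+m+\alpha(N+m)\le(d+3)N+m.$$
Divide by $N$ and let $N\to\infty$. Our $\lambda$ is the one in (6) for $(a,b)=(d+3,1)$, so
$$\theta D\le\Phi(d+3,1)=d+4+\sqrt{2d+7}.$$
This proves Theorem 9(a). $\square$

### 5.5 Proof of Theorem 10

The definition of curvature and submodularity give
$$\rho_j^u(B\cup\{k\})\ge(1-c)\rho^u_j(\emptyset)\ge(1-c)\rho_j^u(B).$$
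Hence $d^2(1-c)>1$ implies (4), and it suffices to assume (4). A resource whose singleton value is zero for all users affects no value or increment, so we discard such resources.

For each remaining resource $j$, let $u(j)$ be the user with the largest singleton value for $j$. This user is unique, by separation applied to an order that starts with $j$.

*Step 1: $j$ goes to $u(j)$ in every order.* Write $u=u(j)$. We show that after any sequence of other resources, $u$ has a positive increment for $j$, strictly larger than that of any other user. The proof is by induction on the length of the sequence, and the empty sequence has just been treated.

Append a resource $k\ne j$. If $k$ goes to a user other than $u$, the increment of $u$ is unchanged and no other increment grows, so the claim persists.

Suppose instead that $k$ goes to $u$, whose bundle was $B$. Apply the induction hypothesis and separation to the order in which $j$ arrives in place of $k$. This shows that every other user has increment at most $\rho^u_j(B)/d$ for $j$, and allocating $k$ does not change these increments. If $j$ arrived right after $k$ and went to a user other than $u$, separation would give
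$$\rho_j^u(B\cup\{k\})\le\rho^u_j(B)/d^2,$$
contradicting (4). So $j$ would go to $u$. Its increment is positive by (4), and strictly largest by separation.

*Step 2: this allocation is optimal.* By Step 1, $G_u=\{j:u(j)=u\}$ in every order. For $j\in G_u$, consider an order that starts with $G_u\setminus\{j\}$ and continues with $j$. All other bundles are empty when $j$ arrives. Hence, for every $v\ne u$,
$$Z_v(\{j\})\le\rho_j^u(G_u\setminus\{j\})=\rho_{g_j}(G\setminus\{g_j\}).$$
Using submodularity in the first and last steps,
$$Z(\Omega)\le Z(\Omega\cap G)+\sum_{j:\,\omega_j\ne g_j}Z(\{\omega_j\})\le Z(\Omega\cap G)+\sum_{e\in G\setminus\Omega}\rho_e(G\setminus\{e\})\le Z(G).\qquad\square$$

### 5.6 Proof of Lemma 11 – A separated tight example for Theorem 5

Since $c+1/d>1$, Theorem 5 shows that the infimum is at least $1/(c+1/d)$. For the reverse inequality, we use a version of the chain in [8] and check its discriminants in all orders.

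Fix $0<\gamma\le1/d^2$ and put $\beta=d\gamma\le1/d$. The resources are $1,\dots,n$ and the users are $0,\dots,n$.

- User $0$ values only resource $1$, at $1/d$.
- For $1\le t<n$, user $t$ values only resources $t$ and $t+1$. Either one alone is worth $\beta^{t-1}$, and the two together are worth $(1+\gamma)\beta^{t-1}$.
- User $n$ values only resource $n$, at $\beta^{n-1}$.

These valuations are monotone and submodular, with curvature at most $1-\gamma$.

Each resource has positive value for exactly two users. In units of $\beta^{t-1}$, resource $t+1$ has increment $1$ or $\gamma$ for user $t$, and $\beta$ or $\gamma\beta$ for user $t+1$. In the list $1,\beta,\gamma,\gamma\beta$, each term is at least $d$ times the next. Resource $1$ has increment $1$ or $\gamma$ for user $1$, and $1/d$ for user $0$. The list $1,1/d,\gamma$ has the same property. The instance is therefore $d$-separated.

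In the order $1,\dots,n$, GREEDY-ON gives resource $t$ to user $t$, for a total value of $\sum_{t=1}^n\beta^{t-1}$. Giving each resource $t$ to user $t-1$ instead yields $1/d+\sum_{t=1}^{n-1}\beta^{t-1}$. As $n\to\infty$, the ratio of these values tends to
$$\frac1{1+(1-\beta)/d}=\frac1{1-\gamma+1/d}.$$
Take $\gamma=1-c$ if $c<1$, and let $\gamma\to0$ if $c=1$. $\square$
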